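# DT-JEPA Revisited: Bounding Returns without Occupancy Recursions

Claude

*Autonomous unpublished manuscript*

## Abstract

DT-JEPA (Ni et al., 2026) conditions a Decision Transformer on a future representation predicted from the observed history. Its main guarantee bounds the return gap between the learned policy and its population counterpart, with an estimation term of order $N^{-1/4}$. However, the existing proof propagates errors through occupancy distributions and then transfers them to the data distribution. This takes several pages and costs a factor $C_FH^2$, where $C_F$ is an occupancy mismatch coefficient and $H$ is the horizon. We give a self-contained proof in two short steps. The predictor is the same in training and execution, so it cancels from the likelihood ratio of an episode, and a single application of Jensen's inequality links the training loss to the return. We show that 1) the squared return gap between any two policies is at most $H^3$ times the sum of their excess log-losses; and 2) the original bound holds with $H^{3/2}$ in place of $C_FH^2$, without any occupancy assumption.

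## 1 Introduction

Offline reinforcement learning (RL) is often carried out by supervised sequence modeling, in which a policy predicts logged actions from the history and a conditioning variable. Decision Transformer (Chen et al., 2021) conditions on the return-to-go. DT-JEPA (Ni et al., 2026) conditions on a predicted representation of the future and therefore needs no reward labels in pretraining. In both cases, a performance guarantee has to convert a one-step prediction error into a statement about the return of an entire episode.

The main such guarantee for DT-JEPA is Theorem 2 of Ni et al. (2026). In the notation of Section 2, it states that with probability at least $1-\delta$,

$$
J(\pi^{\rm P})-J(\hat\pi)\le \mathcal O\!\left(C_FH^2\left[\sqrt{c}\left(\frac{\log(|\Pi|/\delta)}{N}\right)^{1/4}+\sqrt{\epsilon}\right]\right). \tag{1}
$$

The only earlier proof we know of is theirs, which follows the analysis of return-conditioned learning by Brandfonbrener et al. (2022). It solves a recursion for the distance between two occupancy distributions and converts that distance into a return gap. It then changes measure to the data, removes the latent variable by convexity of total variation, and applies the triangle and Pinsker inequalities. Uniform convergence completes the argument. One may therefore ask: *can the return gap be read directly from the training loss, without tracking where either policy goes?*

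Work on imitation learning suggests that it can, by comparing laws of whole episodes (Tiapkin et al., 2024; Foster et al., 2024). We observe that DT-JEPA admits such a comparison once the predicted representations are kept as part of the episode. First, we replace every step before uniform convergence by one line, inequality (6). Second, we control the learned policy by a one-sided Chernoff bound. Both steps rest on Hoeffding's lemma, whose proof we include. The result is (1) with explicit constants, one assumption fewer, and a prefactor smaller by $C_F\sqrt H$. The tools are classical, and Appendix A gives their sources.

## 2 Preliminaries

### 2.1 Future-Conditioned Policies

We use the setting of Ni et al. (2026, Appendix B.2). An episode of a Markov decision process lasts $H$ steps and each reward lies in $[0,1]$, so the total reward $G$ lies in $[0,H]$. At step $h$ the agent observes the padded history window $x_h=(s_{h-K+1:h},a_{h-K+1:h-1})$. A fixed predictor $q(\cdot\mid x)$, which includes the history encoder, gives a distribution over future representations $F$.

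A policy is a conditional density $\pi(a\mid x,F)$ with respect to a fixed measure on actions. To run it, we draw $F_h\sim q(\cdot\mid x_h)$ and then $a_h\sim\pi(\cdot\mid x_h,F_h)$ at every step. We write $\mathbb E_\pi$ for expectation over the resulting episode, including $F_1,\dots,F_H$, and set $J(\pi)=\mathbb E_\pi G$. Since $F_h$ affects the episode only through $a_h$, this is also the return of the marginal policy $\bar\pi(a\mid x)=\int\pi(a\mid x,F)\,q(dF\mid x)$ in the original statement. The occupancy $d_\pi$ is the law of $x_h$ under $\pi$, averaged over $h=1,\dots,H$.

### 2.2 Offline Policy Learning

The data come from a behavior policy $\beta(a\mid x)$, which we regard as a policy that ignores $F$. The learner receives $N$ independent copies $z_1,\dots,z_N$ of

$$
z=(x,F,a),\qquad x\sim d_\beta,\quad F\sim q(\cdot\mid x),\quad a\sim\beta(\cdot\mid x).
$$

Thus $z$ is a uniformly chosen step of an episode of $\beta$. The excess log-loss of a policy is the averaged Kullback–Leibler (KL) divergence

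$$
\mathcal E(\pi)=\mathbb E_z\log\frac{\beta(a\mid x)}{\pi(a\mid x,F)}\in[0,\infty].
$$

Within a finite class $\Pi$, the population policy $\pi^{\rm P}$ minimizes $\mathcal E$, and the learned policy $\hat\pi$ maximizes $\sum_i\log\pi(z_i)$, where $\pi(z)$ stands for $\pi(a\mid x,F)$. Our $\Pi,\epsilon,c$ are the $\Pi_F,\epsilon^F_{\rm app},c_F$ of Ni et al. The hypotheses of (1) are as follows.

- **Approximation error.** $\mathcal E(\pi^{\rm P})\le\epsilon<\infty$.
- **Log-likelihood variation.** The per-sample log-loss has range at most $c$, where $c>0$. We use only the consequence that, for each $\pi\in\Pi$, the variable $\log(\pi(z)/\pi^{\rm P}(z))$ lies in an interval of length $2c$. This holds whether the range is taken over samples, over policies, or over both.
- **Occupancy mismatch.** $d_{\pi^{\rm P}}\le C_F\,d_\beta$. Both occupancies have mass one, so $C_F\ge1$.

### 2.3 Hoeffding's Lemma

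If a random variable $X$ lies in an interval of length $b$, then for every real $t$ (Hoeffding, 1963),

$$
\log\mathbb E\,e^{tX}\le t\,\mathbb EX+\frac{t^2b^2}{8}. \tag{2}
$$

Indeed, the left side has value $0$ and derivative $\mathbb EX$ at $t=0$. Its second derivative is the variance of $X$ under the law reweighted by $e^{tX}$. That variance is at most $b^2/4$, because $X$ is within $b/2$ of the midpoint of the interval. Integrating twice gives (2).

## 3 Method

This section first explains why the occupancy recursion can be dropped. We then state a comparison between two arbitrary policies and apply it to $\pi^{\rm P}$ and $\hat\pi$.

### 3.1 Motivation

A return-conditioned policy is trained on the realized return and executed with a target return. Its conditioning variable therefore changes distribution between training and execution, and the analysis of Brandfonbrener et al. (2022) is designed to handle that change.

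In DT-JEPA, the conditioning variable is drawn from $q(\cdot\mid x)$ in both phases. Ni et al. use this fact one step at a time, and we use it for a whole episode. An episode of $\pi$ and an episode of $\beta$ share the initial distribution, the transitions and the predictor. Only the action densities remain in their likelihood ratio, and the mean of its logarithm under $\beta$ is exactly $-H\mathcal E(\pi)$. The training loss thus already accounts for the states that $\pi$ visits.

### 3.2 Episode-Level Return Comparison

The likelihood ratio compares each policy with $\beta$. Adding two such comparisons eliminates $J(\beta)$ and gives the following bound.

**Theorem 1.** *Any two policies $\pi$ and $\pi'$ satisfy*

$$
\big(J(\pi)-J(\pi')\big)^2\le H^3\big(\mathcal E(\pi)+\mathcal E(\pi')\big). \tag{3}
$$

The proof is in Appendix B.1.

### 3.3 Finite-Sample Performance Bound

It remains to bound $\mathcal E(\hat\pi)$. A policy with a large excess loss is unlikely to fit the data as well as $\pi^{\rm P}$, and this yields the main result.

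**Theorem 2.** *Assume the approximation and log-likelihood conditions of Section 2.2, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\big|J(\pi^{\rm P})-J(\hat\pi)\big|\le H^{3/2}\left(2\epsilon+c\sqrt{\frac{2\log(|\Pi|/\delta)}{N}}\right)^{1/2}. \tag{4}
$$

The proof is in Appendix B.2. Since $\sqrt{v+w}\le\sqrt v+\sqrt w$ and $H^{3/2}\le C_FH^2$, Theorem 2 implies (1), with $\sqrt2$ as the implicit constant.

## 4 Conclusion

We proved the finite-sample bound for DT-JEPA from Jensen's inequality, Markov's inequality and Hoeffding's lemma. Keeping the predicted representation inside the episode removes the occupancy recursion, the transfer between occupancies, and all total variation estimates. It also shows that the mismatch coefficient is unnecessary in the original setting. For data that are not generated by a policy of the window, Appendix C recovers (1) from the one-step case of Theorem 1.

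## A Related Work

### A.1 Stepwise Analyses of Supervised Policy Learning

Accumulating one-step errors gives the quadratic horizon dependence familiar from behavior cloning (Ross and Bagnell, 2010; Xu et al., 2020). Brandfonbrener et al. (2022, Theorem 2 and Corollary 3) extend this approach to return conditioning, and Ni et al. (2026) adapt it to predicted representations. The idea of comparing $\pi^{\rm P}$ and $\hat\pi$ through $\beta$ appears in the latter proof at the level of a single action. The other theorem of Ni et al. concerns mutual information. It is the variational bound of Barber and Agakov (2003) combined with data processing, and it plays no part in (1).

### A.2 Episode-Level Analyses of Imitation Learning

The closest precedent for Theorem 1 is Tiapkin et al. (2024), who bound a return gap by Pinsker's inequality on trajectories. Xu et al. (2026) combine the same conversion with oracle inequalities proved by Bernstein- and Freedman-type concentration. Foster et al. (2024) and Rohatgi et al. (2025) work with the Hellinger distance between trajectory laws.

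The main guarantees for maximum likelihood in these works use whole trajectories as samples and assume more about $\beta$ than (1) does. They require that the class contain $\beta$ or a smoothed version of it, that it approximate $\beta$ in $\chi^2$-divergence, or that the ratios $\beta/\pi$ be bounded. We take the episode-level viewpoint from this literature and use none of its theorems.

### A.3 Entropy and Exponential Moments

Inequality (6) is the classical argument behind the transportation lemma, which also proves Pinsker's inequality (Bobkov and Götze, 1999; Boucheron et al., 2013, Chapter 4). Its Jensen step is the easy half of the Donsker–Varadhan formula. Bounding a discrepancy between two laws by a sum of two relative entropies is also classical; see, for example, Dembo (1997). Theorem 1 could alternatively be assembled from the KL chain rule, Pinsker's inequality and the triangle inequality. Applying the exponential moment argument directly to $G$ bypasses these steps and lets (2) serve both halves of the proof. Appendix B.2 is the standard Chernoff and union bound argument for a finite class.

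## B Proofs

### B.1 Proof of Theorem 1

We may assume that both excess losses are finite. On an episode of $\beta$, let

$$
W=\prod_{h=1}^H\frac{\pi(a_h\mid x_h,F_h)}{\beta(a_h\mid x_h)}.
$$

Then, for every nonnegative function $f$ of the episode,

$$
\mathbb E_\beta\log W=-H\mathcal E(\pi),\qquad \mathbb E_\beta[Wf]\le\mathbb E_\pi f. \tag{5}
$$

The first relation holds because $z$ is a uniformly chosen step. The second holds because multiplying by $W$ replaces each action density of $\beta$ by that of $\pi$. It is an inequality only because episodes containing an action of $\beta$-density zero are omitted.

For every real $t$, Jensen's inequality, (5) and (2) give

$$
tJ(\beta)-H\mathcal E(\pi)=\mathbb E_\beta\log\big(We^{tG}\big)\le\log\mathbb E_\pi e^{tG}\le tJ(\pi)+\frac{t^2H^2}{8}. \tag{6}
$$

Add the same inequality for $\pi'$ and $-t$. With $\Delta=J(\pi)-J(\pi')$, we obtain

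$$
-H\big(\mathcal E(\pi)+\mathcal E(\pi')\big)\le t\Delta+\frac{t^2H^2}{4}.
$$

At $t=-2\Delta/H^2$ the right side equals $-\Delta^2/H^2$, which proves (3). ∎

### B.2 Proof of Theorem 2

Let $u=c\sqrt{2\log(|\Pi|/\delta)/N}$, and fix $\pi\in\Pi$ with $\mathcal E(\pi)>\epsilon+u$. The variables $Z_i=\log(\pi(z_i)/\pi^{\rm P}(z_i))$ are i.i.d., lie in an interval of length $2c$, and have mean $\mathcal E(\pi^{\rm P})-\mathcal E(\pi)<-u$. The learner can select $\pi$ only if $\sum_iZ_i\ge0$. By Markov's inequality and (2) with $t=u/c^2$,

$$
\Pr(\hat\pi=\pi)\le\big(\mathbb E\,e^{tZ_1}\big)^N\le e^{N(-tu+t^2c^2/2)}=e^{-Nu^2/(2c^2)}=\frac{\delta}{|\Pi|}.
$$

Summing over such $\pi$ shows that $\mathcal E(\hat\pi)\le\epsilon+u$ with probability at least $1-\delta$. On this event, Theorem 1 gives $(J(\pi^{\rm P})-J(\hat\pi))^2\le H^3(2\epsilon+u)$, which is (4). ∎

## C Additional Results

This appendix is not needed for Theorem 2. It treats data pooled from several policies, or collected by a policy that sees more than the window. In that case $\beta(a\mid x)$ is only the conditional law of the logged action, and the law $\mu$ of the logged window need not be its occupancy.

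**Corollary 3.** *Replace $d_\beta$ by an arbitrary distribution $\mu$ throughout Section 2.2, and assume all three hypotheses there. Then (4) holds with $C_FH^2$ in place of $H^{3/2}$. In particular, (1) holds.*

*Proof.* Fix $\pi\in\Pi$. Let $d_h$ be the law of $x_h$ under $\pi^{\rm P}$. Let $Q_h(x,a)\in[0,H]$ be the expected reward from step $h$ onward when $a$ is taken at $x$ and $\pi$ is followed afterward. Let $J_h$ be the return of following $\pi^{\rm P}$ for $h$ steps and then $\pi$. Summing the differences $J_h-J_{h-1}$ gives the performance difference identity (Kakade and Langford, 2002), which we write as

$$
J(\pi^{\rm P})-J(\pi)=\mathbb E_{x\sim\mu,\;F\sim q(\cdot\mid x)}\int(\pi^{\rm P}-\pi)(a\mid x,F)\,g(x,a)\,da,
\qquad g(x,a)=\sum_{h=1}^H\frac{\mathrm d d_h}{\mathrm d\mu}(x)\,Q_h(x,a).
$$

Since $\sum_hd_h\le HC_F\,\mu$, these densities exist and $0\le g\le C_FH^2$ for $\mu$-almost every $x$. The return gap is therefore $C_FH^2$ times the return gap in a one-step problem with initial distribution $\mu$ and reward $g/(C_FH^2)$. In that problem the occupancy of $\beta$ is $\mu$, so Theorem 1 with horizon one gives

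$$
\big(J(\pi^{\rm P})-J(\pi)\big)^2\le C_F^2H^4\big(\mathcal E(\pi^{\rm P})+\mathcal E(\pi)\big).
$$

The bound $\mathcal E(\hat\pi)\le\epsilon+u$ of Appendix B.2 holds with probability at least $1-\delta$ for any law of $x$. Taking $\pi=\hat\pi$ completes the proof. ∎
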